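\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\sX}{\mathsf{X}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sH}{\mathsf{H}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Cov}{Cov}
\allowdisplaybreaks

\title{Inverse Reinforcement Learning from Stationary Snapshots\\ in Discounted Entropy-Regularized Mean-Field Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

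\begin{document}
\maketitle

\begin{abstract}
This paper studies inverse reinforcement learning in stationary entropy-regularized mean-field games with $n$ states when no action, transition or feature expectation is observed. The data are \emph{snapshots}: equilibrium state distributions under known state-dependent incentives. Under the average-reward criterion, such data cannot distinguish a population flow from its time reversal. We show that discounting removes this obstruction in three settings, each under irreducibility and controllability conditions.
First, suppose agents choose their next state, and groups facing a common mean-field term receive different incentives. Then one Lyapunov equation recovers the transition matrix from the linear response of the distribution. Under lower bounds on mixing and state masses, $n$ snapshots suffice and $n-1$ do not, and we determine the dependence of the sample complexity on accuracy and effective horizon up to logarithms.
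Second, consider a known population-independent kernel with rational entries and rewards polynomial in the mean-field term. Then an open set of snapshots determines the reward up to shaping. This holds for every known discount factor if the kernel is deterministic or generic, and otherwise for all but finitely many at each degree.
Third, suppose agents can move between any two states, and the moving costs, the discount factor and an arbitrary potential interaction are all unknown. Then snapshots identify all three, up to shaping, if and only if the equilibrium flow violates detailed balance.
\end{abstract}

\section{Introduction}

Mean-field games (MFGs), which go back to \citet{HMC06} and \citet{LL07}, describe populations whose members interact through the distribution of their states. In a stationary mean-field equilibrium (MFE), this distribution is constant although individuals keep moving. Workers change sectors and devices are infected and repaired, while the share of the population in each state stays the same.

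Inverse reinforcement learning (IRL) asks which reward produces this motion. Existing methods for MFGs observe the motion itself. \citet{Yang18} use population distributions together with the transitions between them, and \citet{Chen22,Chen23} use state-action trajectories. \citet{AKS24} reduce the input in the stationary case to the mean-field term and a vector of state-action feature expectations. From these they compute an equilibrium policy by a convex program. Their method has been extended to kernel rewards \citep{AKS25} and to average reward \citep{ASAK26}.

We ask whether the mean-field term alone is enough. A census records where people are, but often not where they came from. One distribution contains only $n-1$ numbers, so we allow the learner to see distributions under several known incentives, such as taxes or subsidies attached to states. There is a good reason to expect a negative answer even then. A flow and its time reversal have the same stationary distribution, and for average-reward agents they also respond identically to every incentive (Proposition~\ref{prop:reversal}).

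For agents who discount, the answer turns out to be positive. An incentive changes decisions at the states that lead to it, and these changes alter the mass at the states that follow. The first effect is discounted and the second is not. We show that this asymmetry reveals the entire flow, and hence the reward.

The closest identification result for MFGs is that of \citet{LFYT26}. They characterize the linear rewards compatible with an entropy-regularized equilibrium and prove minimax rates. As in the single-agent theory \citep{HM93,CCS21}, the policy is observed, and the Bellman equation is then a linear system for the reward. In our problem the policy is itself unknown. Our starting point is the convex program of \citet{AKS24}. Its two multipliers do not depend on the discount factor, and we observe that a snapshot reveals one discount-weighted sum of them. Our experts, like those of \citet{LFYT26}, are entropy-regularized, whereas \citet{AKS24} consider unregularized ones.

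There is also related work outside IRL. \citet{MOI13} fit a Markov chain to visit frequencies and hitting rates by regularized optimization. \citet{KTVV15} recover one score per state from one stationary distribution. \citet{AE24} compute the static response of a given jump process, which is the forward version of our question. Inverse problems for MFG partial differential equations \citep{DLOY22,LMZ23} use data from time-dependent equilibria. Finally, \citet{AD20} identify the discount factor from observed choices under exclusion restrictions.

\subsection{Contributions}

All results assume irreducibility and controllability (Assumption~\ref{ass:main}).
\begin{itemize}
\item[1.] For deterministic dynamics, a fixed mean-field term and a known discount factor $\beta<1$, we give a formula for the policy in terms of the linear response of the stationary distribution (Theorem~\ref{thm:lyap}). Under lower bounds on mixing and state masses, it leads to an algorithm that uses $n$ snapshots, the least possible number (Theorem~\ref{thm:finite}). For fixed $n\ge3$, $\beta\ge1/2$ and bounded incentives, the number of sampled agents needed for accuracy $\gamma$ has order $(1-\beta)^{-2}\gamma^{-2}$, up to logarithms (Theorem~\ref{thm:samples}).
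\item[2.] For known population-independent stochastic dynamics with rational entries, and rewards polynomial in the mean-field term, we prove that snapshots determine the reward up to shaping (Theorem~\ref{thm:general}). The discount factor is known. At most finitely many of its values are excluded for each degree, and none is excluded for deterministic or generic kernels.
\item[3.] For movement on the complete graph with an arbitrary potential interaction and an unknown discount factor, we prove that the game is identified exactly when detailed balance fails (Theorem~\ref{thm:potential}).
\end{itemize}
No result requires contraction, monotonicity or uniqueness of the equilibrium.

\medskip
\noindent\textbf{Notation.} We write $\cP(\sX)$ for the probability vectors on $\sX$, $\one$ for the constant function, $e_x$ for the indicator of $x$, and $\mu\cdot g=\sum_x\mu(x)g(x)$. Products and quotients of functions on $\sX$ are pointwise. The norm $\|\cdot\|_\infty$ is the largest modulus of an entry. A dot over a symbol denotes a directional derivative.

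\section{IRL from Snapshots in MFGs}\label{sec:model}

The state space is $\sX=\{1,\dots,n\}$ with $n\geq2$, and $\sA(x)$ is a finite set of actions at $x$. The transition kernel is $p(\cdot|x,a)$, and we put $pg(x,a)=\sum_yp(y|x,a)g(y)$. An agent facing the mean-field term $\mu\in\cP(\sX)$ receives an unknown reward $r(x,a,\mu)$ and a known incentive $\tau(x)$. A policy $\pi$ induces a transition matrix $P_\pi$.

\begin{definition}
Let $\beta\in(0,1]$. A pair $(\pi,\mu)$ is an MFE under $\tau\in\R^{\sX}$ if $\mu P_\pi=\mu$ and there are $V\in\R^{\sX}$ and $c\in\R$ such that
\begin{equation}\label{eq:bellman}
\log\pi(a|x)=r(x,a,\mu)+\tau(x)+\beta\,pV(x,a)-V(x)-c\qquad\text{for all }(x,a).
\end{equation}
In this case we call $(\tau,\mu)$ a \emph{snapshot}.
\end{definition}

For $\beta<1$, the constant $c$ can be absorbed into $V$. The condition $\sum_a\pi(a|x)=1$ is then the soft Bellman equation, so $\pi$ is the unique policy maximizing discounted reward plus discounted causal entropy. The entropy weight is taken to be known and is normalized to one. The case $\beta=1$ is the average-reward criterion.

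For $\beta<1$, we call $r'$ a \emph{shaping} of $r$ at $\mu$ \citep{NHR99} if, for some $h\in\R^\sX$,
\[
r'(x,a,\mu)-r(x,a,\mu)=\beta\,ph(x,a)-h(x)\qquad\text{for all }(x,a).
\]
The two rewards then admit the same solutions $(\pi,\tau)$ of \eqref{eq:bellman} at $\mu$. Conversely, if one pair $(\pi,\tau)$ solves \eqref{eq:bellman} at $\mu$ for both rewards, subtraction shows that $r'$ is a shaping of $r$ at $\mu$. Thus shaping is exactly the ambiguity that would remain if all trajectories were observed.

The following assumption is in force throughout.

\begin{assumption}\label{ass:main}
(i) $P_\pi$ is irreducible whenever all entries of $\pi$ are positive. (ii) $p(\cdot|x,a)\ne p(\cdot|x,b)$ for $a\neq b$. (iii) The vectors $p(\cdot|x,a)-p(\cdot|x,b)$, over all $x,a,b$, span the vectors in $\R^\sX$ with zero sum.
\end{assumption}

\begin{remark}
The controllability condition (iii) cannot simply be dropped. Suppose states $1$ and $2$ have the same actions and outgoing probabilities, and $p(1|x,a)=p(2|x,a)$ for all $(x,a)$. Exchanging their rewards exchanges their policies and changes no snapshot.
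\end{remark}

Let $\M$ be the set of invariant distributions of positive policies. The next lemma describes the multipliers of the entropy program of \citet{AKS24}, with the feature constraint replaced by fixed weights $K$.

\begin{lemma}\label{lem:mult}
The set $\M$ is convex and open in $\cP(\sX)$. For every $\mu\in\M$ and all positive weights $K(x,a)$, there is a unique pair $\lambda,\xi\in\R^\sX$ with $\xi(1)=0$ such that
\begin{equation}\label{eq:form}
\pi(a|x)=K(x,a)\exp\big(\lambda(x)+p\xi(x,a)\big)
\end{equation}
is a policy with $\mu P_\pi=\mu$. The pair is real analytic in $(\mu,K)$. For fixed $K$, the map $\mu\mapsto\xi$ is a diffeomorphism onto $\{\xi:\xi(1)=0\}$, and its derivatives satisfy
\begin{align}
\dot\mu\cdot(I-P_\pi)g&=\sum_x\mu(x)\Cov_{\pi(\cdot|x)}\big(p\dot\xi(x,\cdot),\,pg(x,\cdot)\big)\qquad\text{for all }g\in\R^\sX,\label{eq:cov}\\
\mu\cdot(\dot\lambda+\dot\xi)&=0.\label{eq:legendre}
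\end{align}
\end{lemma}

\begin{proof}
The positive stationary state-action measures form a convex set, and $\M$ is a linear image of it. For $\mu\in\M$, maximize
\[
-\sum_{x,a}\nu(x,a)\log\frac{\nu(x,a)}{\mu(x)K(x,a)}
\]
over $\nu\ge0$ with $\sum_a\nu(\cdot,a)=\mu$ and $\sum_{x,a}\nu(x,a)p(\cdot|x,a)=\mu$. There is a positive feasible point, so the maximizer is positive. The Lagrange conditions give \eqref{eq:form} for $\pi(a|x)=\nu(x,a)/\mu(x)$.

If $\pi,\pi'$ both have this form and leave $\mu$ invariant, then $\sum_{x,a}\mu(x)(\pi-\pi')\log(\pi/\pi')=0$, so $\pi=\pi'$. Hence $p(\xi-\xi')(x,a)$ does not depend on $a$, and (iii) gives $\xi=\xi'$.

Conversely, each $\xi$ determines $\lambda$ by normalization and then $\mu$ by (i), analytically in $(\xi,K)$. Thus $\xi\mapsto\mu$ is a bijection onto $\M$. Differentiating $\mu\cdot P_\pi g=\mu\cdot g$ gives \eqref{eq:cov}. For $g=\dot\xi\ne0$, its right side is positive by (iii). The differential of $\xi\mapsto\mu$ is therefore injective, and the inverse function theorem gives openness and analyticity. Finally, normalization gives $\dot\lambda+P_\pi\dot\xi=0$, and averaging over $\mu$ gives \eqref{eq:legendre}.
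\end{proof}

Compare \eqref{eq:bellman} with \eqref{eq:form} for $K=e^{r(\cdot,\cdot,\mu)}$. Up to constants, $\xi=\beta V$ and $\lambda=\tau-V$. Hence $(\tau,\mu)$ is a snapshot if and only if $\mu\in\M$ and $\tau$ agrees, modulo constants, with
\begin{equation}\label{eq:R}
R_{r,\beta}(\mu)\coloneqq\lambda+\beta^{-1}\xi\ \in\ \R^\sX/\R\one .
\end{equation}
We call $R_{r,\beta}$ the \emph{incentive map}. It is single-valued even when an incentive admits many equilibria. Observing the snapshots with $\mu$ in an open set $U\subset\M$ means observing $R_{r,\beta}$ on $U$.

The \emph{complete graph} is the model in which $\sA(x)=\sX$ and action $y$ leads to state $y$. It shows that discounting is essential.

\begin{proposition}\label{prop:reversal}
On the complete graph, let $r^\top(x,y,\mu)=r(y,x,\mu)$. Then $R_{r^\top,1}=R_{r,1}$, while at each $\mu$ the two equilibrium policies are time reversals of each other.
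\end{proposition}

\begin{proof}
The flow $\nu(x,y)=\mu(x)K(x,y)e^{\lambda(x)+\xi(y)}$ has both marginals equal to $\mu$, and so does its transpose. The transpose has the same form with weights $K^\top$ and, up to normalization, multipliers
\begin{equation}\label{eq:transpose}
\lambda^\top=\xi-\log\mu,\qquad \xi^\top=\lambda+\log\mu .
\end{equation}
Their sum is again $\lambda+\xi$.
\end{proof}

From now on $\beta\in(0,1)$ unless stated otherwise, and $\rho\coloneqq(1-\beta)/\beta$.

\section{Recovering the Policy from a Lyapunov Equation}\label{sec:lyap}

In this section the dynamics are deterministic: $\sA(x)\subset\sX$, and the action is the next state. This is the setting of \citet{GMS10} and of logit models of labor mobility \citep{ACM10}. Assumption~\ref{ass:main} holds, for instance, if the graph of allowed moves is strongly connected and staying is always allowed. The learner knows $\beta$ but need not know the graph.

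We use the following experiment. The population is divided into groups, each group receives its own incentive, and the stationary distribution of each group is recorded. Whatever equilibrium results, all groups face the same mean-field term $\bar\mu$. They therefore share the fixed reward $r(\cdot,\cdot,\bar\mu)$, however $r$ depends on the population.

Let $m(\tau)$ be the distribution of a group with incentive $\tau$. Let $P$ be the policy for $\tau=0$, and put $\mu=m(0)$. It is enough to recover $P$, since $\log P$ is a shaping of the fixed reward. By \eqref{eq:bellman}, the policy under $\tau$ is
\begin{equation}\label{eq:tilt}
P_\tau(x,y)=P(x,y)\exp\big(\tau(x)+\beta w(y)-w(x)-c\big),\qquad w(1)=0,
\end{equation}
where $(w,c)$ is determined by $P_\tau\one=\one$. The linearization of this equation in $(w,c)$ is $-(I-\beta P_\tau)\dot w-\dot c\one$. It is invertible, so $m$ is analytic.

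\subsection{Inversion of the Linear Response}

Let $\sH=\{g\in\R^\sX:\mu\cdot g=0\}$, with inner product $\langle g,h\rangle=\mu\cdot(gh)$. The matrix $P$ maps $\sH$ into itself, and a star denotes the adjoint on $\sH$. The \emph{linear response} is the operator $J:\sH\to\sH$ defined by
\[
Jh=\frac{d}{dt}\log m(th)\Big|_{t=0}.
\]

\begin{theorem}\label{thm:lyap}
Suppose the dynamics are deterministic, the reward is fixed and $\beta\in(0,1)$. Then $J$ is invertible. With $L=J^{-1}-\frac\rho2I$, the Lyapunov equation
\begin{equation}\label{eq:lyap}
LS+SL^*=(2+\rho)I
\end{equation}
has a unique solution $S$, and
\begin{equation}\label{eq:inversion}
P=I-\rho\,(J^{-1}S-I)^{-1}\quad\text{on }\sH .
\end{equation}
Since $P\one=\one$, the triple $(\mu,J,\beta)$ determines $P$.
\end{theorem}

\begin{proof}
Differentiate $P_{th}\one=\one$ at $t=0$. This gives $\dot w=(I-\beta P)^{-1}h$ modulo constants. Now apply \eqref{eq:cov} with $K=P$ and $\xi=\beta w$. For deterministic dynamics its right side is $\langle\dot\xi,g\rangle-\langle P\dot\xi,Pg\rangle$. Therefore
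\begin{equation}\label{eq:J}
(I-P^*)J=\beta\,(I-P^*P)(I-\beta P)^{-1}.
\end{equation}
By Assumption~\ref{ass:main}(iii), $I-P^*P$ is positive definite on $\sH$. So $Z\coloneqq(I-P)^{-1}$ exists on $\sH$, and
\[
S\coloneqq Z^*(I-P^*P)Z=Z+Z^*-I
\]
is positive definite; the second equality uses $PZ=Z-I$. Since $(I-\beta P)Z=\beta(I+\rho Z)$, equation \eqref{eq:J} becomes $J(I+\rho Z)=S$. Hence $J$ is invertible and
\begin{equation}\label{eq:key}
J^{-1}S=I+\rho Z .
\end{equation}
This is \eqref{eq:inversion}. Adding \eqref{eq:key} to its adjoint gives $J^{-1}S+S(J^{-1})^*=2I+\rho(S+I)$, which is \eqref{eq:lyap}.

It remains to prove uniqueness. If $L^*v=zv$ for a nonzero complex vector $v$, then \eqref{eq:lyap} gives $2\operatorname{Re}(z)\langle v,Sv\rangle=(2+\rho)\langle v,v\rangle$. Thus all eigenvalues of $L$ have positive real part. The eigenvalues of $X\mapsto LX+XL^*$ are sums of two of them, so this map is invertible.
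\end{proof}

\begin{remark}
At $\beta=1$, equation \eqref{eq:J} reads $J=Z+Z^*-I$, and the antisymmetric part of $Z$ is lost. The use of a Lyapunov equation to separate symmetric and antisymmetric parts is familiar from linear diffusions \citep{KAT05}. There the drift is given, whereas here the dynamics are the unknown.
\end{remark}

\subsection{Finitely Many Snapshots}

For $0<\delta\le1/n$, let $\cP_\delta$ be the set of stochastic matrices that have an invariant distribution $\mu\ge\delta\one$ and operator norm at most $1-\delta$ on $\sH$. Each satisfies Assumption~\ref{ass:main} on its own support.

For a matrix $Q$ near $P$ with $Q\one=\one$, and for small $\tau$, define $m(Q,\tau)$ as above with $Q$ in place of $P$, using the solution $(w,c)$ near zero. The entries of $Q$ need not be nonnegative. Put
\[
G(Q)=\Big(m(Q,0),\ \big(\partial_{\tau(x)}m(Q,0)\big)_{x=2}^n\Big).
\]
Let $\Lambda$ be the rational map defined by \eqref{eq:lyap} and \eqref{eq:inversion}, so that $\Lambda(G(P))=P$.

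A \emph{design} replaces each derivative in $G$ by a finite difference of the values $m(Q,te_x)$ at prescribed points $t$. Denote the result by $\widetilde G(Q)$, and put $E=\widetilde G-G$. The following algorithm corrects the error $E$ iteratively.

\begin{algorithm}[H]
\caption{Iterated Lyapunov inversion}\label{alg}
\begin{algorithmic}
\STATE Input: a probability vector estimating each snapshot of the design
\STATE Form the corresponding estimate $\widehat G$ of $\widetilde G(P)$, and set $P_0=\Lambda(\widehat G)$
\FOR{$j=0,1,2,\dots$}
\STATE $P_{j+1}=\Lambda\big(\widehat G-E(P_j)\big)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:finite}
There is an absolute constant $c_0$ with the following property. For $\beta\in[\delta,1)$ there are two designs, depending only on $(n,\delta,\beta)$ and with incentives bounded by one:
\begin{itemize}
\item[(a)] one with $n$ snapshots, for which we set $M=\delta^{-c_0}(1-\beta)^{-2}$;
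\item[(b)] one with at most $2kn$ snapshots, where $k\le c_0\log\frac1{\delta(1-\beta)}$, for which we set $M=\delta^{-c_0}k^2(1-\beta)^{-1}$.
\end{itemize}
For either design and every $P\in\cP_\delta$, if all snapshots are estimated with entrywise error at most $\varepsilon\le1/M$, then Algorithm~\ref{alg} is well defined and
\[
\|P_j-P\|_\infty\le2^{-j}+M\varepsilon .
\]
In particular, $n$ exact snapshots determine $P$ within $\cP_\delta$. If $\delta<1/n$, no fixed choice of $n-1$ incentives does so.
\end{theorem}

\begin{proof}
Call a quantity \emph{tame} if it is at most $\delta^{-c}$ for an absolute constant $c$. Since $n\le1/\delta$ and $\mu\ge\delta\one$, the norms used below are equivalent up to tame factors.

We begin with the forward map. The equation $Q_\tau\one=\one$ is holomorphic in $(Q,\tau,w,c)$, with tame first and second derivatives on the unit ball about $(P,0,0,0)$. Its linearization in $(w,c)$ at that point has a tame inverse, because $\|(I-\beta P)^{-1}\|\le1/\delta$ on $\sH$. Moreover, $m(Q,\tau)=\mu(I-Q_\tau+\one\mu)^{-1}$, and $(I-P+\one\mu)^{-1}$ is tame. By the quantitative implicit function theorem, $m$ is holomorphic and bounded by $2$ for complex $\|Q-P\|_\infty,\|\tau\|_\infty\le\sigma$. Here $\sigma\le1$ is a fixed power of $\delta$.

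Next consider $\Lambda$, written in the basis $(e_x-\mu(x)\one)_{x\ge2}$ of $\sH$, whose Gram matrix has a tame inverse. At $G(P)$ we have $\|Z\|\le1/\delta$, $\|Z^{-1}\|\le2$, $S\succeq\frac\delta4I$ and $\rho\le1/\delta$. So $J$ and $J^{-1}$ are tame by \eqref{eq:key}. The solution of $LX+XL^*=Y$ is $\int_0^\infty e^{-tL}Ye^{-tL^*}dt$. By the Cauchy--Schwarz inequality and \eqref{eq:lyap}, its norm is at most $\|Y\|\|S\|/(2+\rho)$.

Thus $\Lambda$ consists of a bounded number of sums, products and inversions with tame inputs and outputs, and one division by $\rho\ge1-\beta$ in $Z=(J^{-1}S-I)/\rho$. Consequently, for a fixed power $M_0$ of $1/\delta$, the map $\Lambda$ is defined and $M_0/(1-\beta)$-Lipschitz on the ball of radius $(1-\beta)/M_0$ about $G(P)$.

Put $\eta=\sigma(1-\beta)/(4M_0)$. We choose the design so that $\|E\|_\infty\le\eta$ on the ball of radius $\sigma$ about $P$. Let $f(t)$ be an entry of $m(Q,te_x)$. Its $i$th Taylor coefficient has modulus at most $2\sigma^{-i}$. Write $\varepsilon'=\|\widehat G-\widetilde G(P)\|_\infty$.
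\begin{itemize}
\item[(a)] Use $(f(h)-f(0))/h$ with $h=\eta\sigma^2/4$. The error is at most $4h/\sigma^2=\eta$, and $\varepsilon'\le2\varepsilon/h$.
\item[(b)] Put $h=\sigma/2$ and use the central difference on the points $ih/k$, $0<|i|\le k$. It is exact in degree at most $2k$, and its weights have moduli $\frac{k}{|i|h}\frac{(k!)^2}{(k-i)!(k+i)!}\le k/h$. The error is at most $8k^24^{-k}/\sigma$, which is below $\eta$ for some $k$ of the stated size. Here $\varepsilon'\le4k^2\varepsilon/\sigma$.
\end{itemize}
For large $c_0$, both designs give $\varepsilon'\le\eta$ and $2M_0\varepsilon'/(1-\beta)\le M\varepsilon$.

Since $\|\widehat G-G(P)\|_\infty\le2\eta$, we have $\|P_0-P\|_\infty\le\sigma/2$. Suppose $\|P_j-P\|_\infty\le\sigma/2$. The Schwarz lemma gives $\|E(P_j)-E(P)\|_\infty\le2\eta\|P_j-P\|_\infty/\sigma$. So the next argument of $\Lambda$ is again within $2\eta$ of $G(P)$, and
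\[
\|P_{j+1}-P\|_\infty\le\tfrac12\|P_j-P\|_\infty+\frac{M_0\varepsilon'}{1-\beta}\le\frac\sigma2 .
\]
Induction gives the error bound.

Finally, if $\delta<1/n$, then $\cP_\delta$ contains an open set of dimension $n(n-1)$ about the uniform matrix. Any $n-1$ snapshots map it continuously into a space of dimension $(n-1)^2$. By invariance of domain, this map is not injective.
\end{proof}

The growth of $M$ as $\beta\to1$ is unavoidable. In the next result, one observation is the state of one agent, drawn independently from $m(\tau)$. The learner may choose each $\tau$ adaptively, subject to $\|\tau\|_\infty\le1$.

\begin{theorem}\label{thm:samples}
Let $n\ge3$, $\beta\in[1/2,1)$ and $0<\gamma\le1/(4n)$. Let $N^*$ be the least number of observations with which every $P\in\cP_\delta$ can be estimated to entrywise error $\gamma$ with probability at least $2/3$. Then
\[
\frac{b_n}{(1-\beta)^2\gamma^2}\le N^*\le\frac{\delta^{-c_1}}{(1-\beta)^2\gamma^2}\log^6\frac1{\delta(1-\beta)},
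\]
where $b_n>0$ depends only on $n$ and $c_1$ is absolute.
\end{theorem}

\begin{proof}
For the upper bound, use design (b) with $\varepsilon=\gamma/(2M)$ and $2^{-j}\le\gamma/2$. By Hoeffding's inequality, $\lceil\log(12kn^2)/(2\varepsilon^2)\rceil$ observations per snapshot suffice.

For the lower bound, let $C$ be the cyclic shift matrix and put
\[
P^{(s)}=\tfrac1n\one\one^\top+s(C-C^\top),\qquad|s|\le1/(2n).
\]
These matrices are positive and belong to $\cP_\delta$, and $P^{(-s)}$ is the transpose of $P^{(s)}$. The normalization in \eqref{eq:tilt} has a unique solution for $\beta<1$ by contraction, and for $\beta=1$ by the Perron--Frobenius theorem. Its linearization is invertible in both cases. So the resulting distribution $m(s,\beta,\tau)$ is smooth and positive on the compact set $|s|\le1/(2n)$, $\beta\in[1/2,1]$, $\|\tau\|_\infty\le1$.

The difference $m(s,\beta,\tau)-m(-s,\beta,\tau)$ vanishes at $s=0$. By Proposition~\ref{prop:reversal}, it also vanishes at $\beta=1$. It is therefore $O_n(|s|(1-\beta))$. By the chain rule, the relative entropy between the laws of $N$ observations under $P^{(s)}$ and $P^{(-s)}$ is $O_n(Ns^2(1-\beta)^2)$.

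For $s=2\gamma$, the two matrices differ by $4\gamma$ in some entry. A successful estimator thus forces the two laws to be at total variation distance at least $1/3$. Pinsker's inequality completes the proof.
\end{proof}

\section{Stochastic Dynamics and Polynomial Interactions}\label{sec:general}

We return to a general known kernel $p$ and to incentives offered to the whole population. An incentive now changes the mean-field term, and with it the unknown reward. We take the reward to be polynomial in $\mu$, with arbitrary dependence on $(x,a)$. This includes the linear models $r=\langle\theta,f(x,a,\mu)\rangle$ with polynomial features.

Call $p$ \emph{separating} if there is $w\in\R^\sX$ with three properties. Each function $a\mapsto pw(x,a)$ has a unique maximizer $\sigma(x)$. The matrix $P_\sigma$ is irreducible. The gaps
\[
\Delta(x,a)=pw(x,\sigma(x))-pw(x,a),\qquad x\in\sX,\ a\ne\sigma(x),
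\]
are pairwise distinct. Generic kernels are separating: if $p$ is positive and the vectors $p(\cdot|x,a)-p(\cdot|x,b)$ with $a\ne b$ are pairwise distinct, then almost every $w$ works.

\begin{theorem}\label{thm:general}
Let $p$ have rational entries and satisfy Assumption~\ref{ass:main}, and let $\beta\in(0,1)$. Let $r,r'$ be polynomial in $\mu$, and suppose $R_{r,\beta}=R_{r',\beta}$ on a nonempty open set $U\subset\M$. Then $r'$ is a shaping of $r$ at every $\mu\in\cP(\sX)$, provided one of the following holds:
\begin{itemize}
\item[(a)] $p$ is deterministic or separating;
\item[(b)] $\beta$ is irrational;
\item[(c)] $\beta$ lies outside a finite set that depends only on $p$ and on a bound for the degrees of $r$ and $r'$.
\end{itemize}
In particular, the two games have the same equilibria, including the policies, under every incentive.
\end{theorem}

We first treat rewards that do not depend on the population.

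\begin{lemma}\label{lem:frozen}
Let $p$ be deterministic or separating, and let $r,r'$ be independent of $\mu$. If $R_{r,\beta}=R_{r',\beta}$ on $\M$, then $r'$ is a shaping of $r$.
\end{lemma}

\begin{proof}
Each incentive has a unique equilibrium, and its distribution is the same for both rewards. If $p$ is deterministic, Theorem~\ref{thm:lyap} shows that the policies at $\tau=0$ coincide, which is enough.

Suppose $p$ is separating. Since $I-\beta P_\sigma$ is invertible, we may shape both rewards so that $K=e^r$ and $K'=e^{r'}$ equal one at every $(x,\sigma(x))$. Assume $K\ne K'$. Among the pairs where they differ, let $(x_0,a_0)$ have the smallest gap, and call that gap $\Delta_0$.

Put $TV(x)=\log\sum_aK(x,a)e^{\beta pV(x,a)}$, and define $T'$ from $K'$ in the same way. For $s\to\infty$, take $V_s=sw/\beta$ and $\tau_s=V_s-TV_s$. Let $V_s'$ solve $V'_s=\tau_s+T'V'_s$. As $T'$ is a $\beta$-contraction,
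\[
\|V'_s-V_s\|_\infty\le\frac{\|T'V_s-TV_s\|_\infty}{1-\beta}=O(e^{-s\Delta_0}).
\]
In the two equilibrium policies, the odds of $a$ against $\sigma(x)$ are therefore
\[
K(x,a)e^{-s\Delta(x,a)}\qquad\text{and}\qquad K'(x,a)e^{-s\Delta(x,a)}\big(1+O(e^{-s\Delta_0})\big).
\]
All these odds tend to zero. After multiplication by $e^{s\Delta_0}$, the second minus the first tends to $(K'-K)(x_0,a_0)$ at $(x_0,a_0)$, and to zero at every other pair.

The two transition matrices $P_s,P'_s$ have a common invariant distribution $\mu_s$, which tends to the positive invariant distribution $\mu_\sigma$ of $P_\sigma$. Hence
\[
0=e^{s\Delta_0}\mu_s(P'_s-P_s)\longrightarrow\mu_\sigma(x_0)\,(K'-K)(x_0,a_0)\,\big(p(\cdot|x_0,a_0)-p(\cdot|x_0,\sigma(x_0))\big)\ne0 .
\]
This contradiction shows that $K=K'$.
\end{proof}

The mean-field term enters $R_{r,\beta}$ in two ways: algebraically through the invariance constraint, and exponentially through $K=e^{r}$. The following theorem lets us vary these two occurrences independently.

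\begin{theorem}[\citealp{Ax71}]\label{thm:ax}
Let $y_1,\dots,y_l$ be analytic functions on a connected open subset of $\R^d$ that are linearly independent over $\Q$ modulo constants. Then the transcendence degree of $\C(y_1,\dots,y_l,e^{y_1},\dots,e^{y_l})$ over $\C$ is at least $l$ plus the generic rank of the Jacobian of $(y_1,\dots,y_l)$.
\end{theorem}

Recall also that a \emph{Nash function} is a real analytic semialgebraic function \citep[Chapter~8]{BCR98}. On a connected open domain, it is algebraic over the rational functions. Unless it vanishes identically, its zeros are zeros of a nonzero polynomial, namely the constant coefficient of its minimal equation.

\begin{proof}[Proof of Theorem~\ref{thm:general}]
We may take $U$ connected. Shapings form a linear subspace and $r'-r$ is polynomial, so it suffices to prove the claim for $\mu\in U$.

\emph{Step 1: independent variables.} Put $d=n-1$ and use $\mu(2),\dots,\mu(n)$ as coordinates. Consider the $\Q$-vector space spanned by these coordinates and all the polynomials $r(x,a,\cdot)$ and $r'(x,a,\cdot)$. Let $q=(q_1,\dots,q_l)$ be a basis of it modulo constants. The Jacobian of $q$ has rank $d$. By Theorem~\ref{thm:ax}, the $d+l$ functions $\mu(2),\dots,\mu(n),e^{q_1},\dots,e^{q_l}$ are algebraically independent.

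Let $\Gamma=\{(\mu,e^{q(\mu)}):\mu\in U\}$. Algebraic independence has two consequences for a Nash function on $\M\times(0,\infty)^l$. If it vanishes on $\Gamma$, it vanishes identically. In any case, its restriction to $\Gamma$ is algebraic over $\C(\mu,e^q)$.

There are weights $K(t),K'(t)$, with $t\in(0,\infty)^l$, whose entries are positive multiples of monomials with rational exponents and which satisfy
\[
K(e^{q(\mu)})=e^{r(\cdot,\cdot,\mu)},\qquad K'(e^{q(\mu)})=e^{r'(\cdot,\cdot,\mu)} .
\]
Let $(\lambda,\xi,\pi)$ and $(\lambda',\xi',\pi')$ be given by Lemma~\ref{lem:mult} at $(\mu,K(t))$ and $(\mu,K'(t))$. Since $p$ is rational, the equations defining $e^\lambda$ and $e^\xi$ are semialgebraic. Thus, for each $x$,
\[
A_x(\mu,t)=\exp\big((\lambda-\lambda')(x)-(\lambda-\lambda')(1)\big),\qquad B_x(\mu,t)=\exp\big((\xi'-\xi)(x)\big)
\]
are positive Nash functions. By \eqref{eq:R}, the hypothesis says that $B_x=A_x^\beta$ on $\Gamma$.

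\emph{Step 2: rational $\beta$.} Here $B_x-A_x^\beta$ is a Nash function, so it vanishes identically. For every fixed $t$, the population-independent rewards $\log K(t)$ and $\log K'(t)$ therefore have the same incentive map on $\M$. Applying Lemma~\ref{lem:frozen} with $t=e^{q(\mu)}$ proves (a) for rational $\beta$.

\emph{Step 3: irrational $\beta$.} Fix $x$ and put $g(\mu)=\log A_x(\mu,e^{q(\mu)})$ on $U$. Both $e^g$ and $e^{\beta g}$ are algebraic over $\C(\mu,e^q)$. So the functions $q,g,\beta g$ and their exponentials generate a field of transcendence degree at most $d+l+1$. By Theorem~\ref{thm:ax}, they are linearly dependent over $\Q$ modulo constants. Since $\beta$ is irrational, this forces $g$ to be a polynomial.

Now $q,g$ and their exponentials generate a field of transcendence degree at most $d+l$. Another application of Theorem~\ref{thm:ax} shows that $g$ is a constant plus a rational combination of the $q_i$. The same argument applies to $\beta g$. Hence $A_x$ and $B_x$ agree on $\Gamma$ with Nash functions of $t$ alone. By Step 1, they do not depend on $\mu$ at all.

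Fix $t$. We have shown that $\xi'-\xi$ is constant in $\mu$, and that $\lambda'-\lambda$ is a constant vector plus $c(\mu)\one$. Subtracting the two versions of \eqref{eq:legendre} gives $\dot c=0$. Thus $\pi'(a|x)=\zeta(x,a)\pi(a|x)$, with $\zeta$ independent of $\mu$. Both policies are normalized, so
\[
\sum_aK(x,a)\big(\zeta(x,a)-1\big)e^{p\xi(x,a)}=0
\]
for every $x$ and, by Lemma~\ref{lem:mult}, every $\xi$ with $\xi(1)=0$. These exponentials are linearly independent by Assumption~\ref{ass:main}(ii). Hence $\zeta=1$ and $\pi=\pi'$. Taking $t=e^{q(\mu)}$, we see that the same policy and incentive solve \eqref{eq:bellman} for both rewards at each $\mu\in U$. This proves (b) and the rest of (a).

\emph{Step 4: the exceptional set.} Fix $p$ and a bound on the degrees. Consider the $\beta\in(0,1)$ for which some $r,r'$ satisfy the hypothesis on some ball $U$ but violate the conclusion. This set is first-order definable in the real exponential field. By the theorem of \citet{Wilkie96}, every such subset of $\R$ is a finite union of points and intervals. It contains no irrational number by Step 3, so it is finite.
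\end{proof}

\section{Potential Interactions and an Unknown Discount Factor}\label{sec:potential}

We now drop the polynomial assumption and also treat $\beta$ as unknown. We work on the complete graph, where $\M$ is the open simplex, with rewards
\begin{equation}\label{eq:sep}
r(x,y,\mu)=\log K(x,y)+F(x,\mu),\qquad K>0 .
\end{equation}
If $\lambda,\xi$ are the multipliers of $K$, then $R_{r,\beta}=\lambda+\beta^{-1}\xi-F$. An unrestricted $F$ could therefore explain any data. We assume only that $F$ is a \emph{potential interaction}: it is $C^1$ on $\M$, and the one-form $\sum_xF(x,\mu)\,d\mu(x)$ is exact. All $C^1$ congestion terms $F(x,\mu)=\varphi_x(\mu(x))$ and all symmetric pairwise interactions qualify.

Write $K\simeq K'$ if $K'$ is obtained from $K$ by positive scalings of rows and columns. By Lemma~\ref{lem:mult}, such matrices give the same policy at every $\mu$. The quantities
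\[
\kappa_{xy}=\sqrt{\frac{K(x,y)K(y,x)}{K(x,x)K(y,y)}},\qquad \chi_{xyz}=\frac{K(x,y)K(y,z)K(z,x)}{K(x,z)K(z,y)K(y,x)}
\]
are invariant under scaling. They also determine $K$ up to scaling. Indeed, if the first row and column are scaled to one, then
\begin{equation}\label{eq:gauge}
K(x,y)=\frac{\kappa_{xy}\sqrt{\chi_{1xy}}}{\kappa_{1x}\kappa_{1y}} .
\end{equation}
Call $K$ \emph{reversible} if $\chi\equiv1$. By Kolmogorov's criterion, this means that the equilibrium flow satisfies detailed balance at one, and then at every, $\mu$.

\begin{theorem}\label{thm:potential}
On the complete graph, consider games $(K,F,\beta)$ of the form \eqref{eq:sep} with potential interactions and discount factors in $(0,1)$.
\begin{itemize}
\item[(a)] Suppose $K$ is not reversible and $(K',F',\beta')$ has the same incentive map on a nonempty open set $U\subset\M$. Then $\beta'=\beta$, $K'\simeq K$, and $r'$ is a shaping of $r$ at every $\mu\in U$.
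\item[(b)] Suppose $K$ is reversible. Then for every reversible $K'$ and every $\beta'$, some potential interaction $F'$ gives the same incentive map on all of $\M$.
\end{itemize}
\end{theorem}

We remove the unknown interaction by exterior differentiation, a device also used in demand theory \citep{CE99}. By \eqref{eq:legendre}, $(\lambda+\xi)\cdot d\mu$ is the differential of $\mu\cdot(\lambda+\xi)$. Since $\beta^{-1}=1+\rho$, we obtain
\begin{equation}\label{eq:curl}
d\big(R_{r,\beta}\cdot d\mu\big)=\rho\,\omega_K,\qquad\omega_K\coloneqq\sum_xd\xi(x)\wedge d\mu(x).
\end{equation}
Scaling $K$ shifts $\xi$ by a constant vector, so it does not change $\omega_K$. We will read $K$ from the values of $\omega_K$ on the edges of the simplex.

Put $\alpha=e^\lambda$, $\gamma=e^\xi/\mu$ and $k(x,y)=\alpha(x)K(x,y)\gamma(y)$. The policy is $P(x,y)=k(x,y)\mu(y)$, and its time reversal is $P^*(y,x)=\mu(x)k(x,y)$. The defining equations become
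\begin{equation}\label{eq:sinkhorn}
\sum_yk(x,y)\mu(y)=1\quad\text{for all }x,\qquad\sum_x\mu(x)k(x,y)=1\quad\text{for all }y .
\end{equation}

\begin{lemma}\label{lem:edge}
The function $k$ and the form $\omega_K$ extend continuously to $\cP(\sX)$. At $\mu=(1-t)e_1+te_2$ with $0<t<1$, put $P_x=P(x,2)$, $Q_x=P^*(x,2)$ and $\ell=P_2-P_1$. Then
\begin{equation}\label{eq:edge1}
\omega_K(e_2-e_1,e_y-e_1)=\frac{P_y-Q_y}{t(1-t)(1-\ell^2)} .
\end{equation}
If $P_x=Q_x$ and $P_y=Q_y$, then
\begin{equation}\label{eq:edge2}
\omega_K(e_x-e_1,e_y-e_1)=k(y,x)-k(x,y).
\end{equation}
\end{lemma}

\begin{proof}
For any $\mu\in\cP(\sX)$, equations \eqref{eq:sinkhorn} have a positive solution $(\alpha,\gamma)$, unique up to $(c\alpha,\gamma/c)$. On the support of $\mu$ this is the theorem of \citet{Sinkhorn67}, and the equations then determine the other entries.

Eliminating $\alpha$ gives a fixed-point equation for $\log\gamma$ modulo constants. No condition is lost in the quotient, since the two sums in \eqref{eq:sinkhorn} have the same $\mu$-average. The derivative of the fixed-point map is $P^*P$. This stochastic matrix has a positive column, so it is a strict contraction modulo constants. By the implicit function theorem, the solution extends analytically near each point of $\cP(\sX)$. Since $d\log\mu(x)\wedge d\mu(x)=0$, we have $\omega_K=\sum_xd\log\gamma(x)\wedge d\mu(x)$, and this form extends too.

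Now let $\mu$ lie on the edge, and put $\theta=t(1-t)$. Invariance gives $k(1,2)=k(2,1)$, so $P_1=Q_1$ and $P_2=Q_2$. Put $\bar P_x=P_x-P_1$ and $\bar Q_x=Q_x-P_1$. By \eqref{eq:sinkhorn},
\[
k(x,2)=\frac{P_x}t,\quad k(x,1)=\frac{1-P_x}{1-t},\quad k(2,x)=\frac{Q_x}t,\quad k(1,x)=\frac{1-Q_x}{1-t}.
\]
Let $u,v$ be the derivatives of $\log\alpha,\log\gamma$ in the direction $z=e_x-e_1$. Differentiating \eqref{eq:sinkhorn} gives
\[
u+Pv=-kz,\qquad v+P^*u=-k^\top z .
\]
Write $[u]=u(2)-u(1)$, and likewise for $v$. Subtracting coordinate $1$ from coordinate $2$ yields $[u]+\ell[v]=-\bar Q_x/\theta$ and $[v]+\ell[u]=-\bar P_x/\theta$. Hence
\[
[u]=\frac{\ell\bar P_x-\bar Q_x}{\theta(1-\ell^2)},\qquad
v(y)-v(1)=-\bar Q_y[u]-k(x,y)+k(x,1)+k(1,y)-k(1,1).
\]
Antisymmetrizing the last expression in $x$ and $y$ gives
\[
\omega_K(e_x-e_1,e_y-e_1)=\frac{\ell(\bar Q_x\bar P_y-\bar P_x\bar Q_y)}{\theta(1-\ell^2)}+k(y,x)-k(x,y)+\frac{(P_y-Q_y)-(P_x-Q_x)}{1-t}.
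\]
This proves \eqref{eq:edge2}. For $x=2$, the right side is $(P_y-Q_y)\big(\frac{\ell^2}{\theta(1-\ell^2)}+\frac1t+\frac1{1-t}\big)$, which is \eqref{eq:edge1}.
\end{proof}

The next lemma shows that a triangle violating detailed balance reveals the discount factor.

\begin{lemma}\label{lem:triangle}
Suppose $\rho\,\omega_K=\rho'\omega_{K'}$ on $\cP(\sX)$, with $\rho,\rho'>0$. Then $\chi_{xyz}=\chi'_{xyz}$ for all distinct $x,y,z$. If this value differs from one, then also $\rho=\rho'$ and $\kappa_{xy}=\kappa'_{xy}$.
\end{lemma}

\begin{proof}
Take $(x,y,z)=(1,2,3)$, and scale $K$ so that
\[
K(1,1)=K(2,2)=K(1,3)=K(3,1)=1,\qquad K(1,2)=K(2,1)=\kappa\coloneqq\kappa_{12}.
\]
Put $a=K(3,2)$ and $b=K(2,3)$, so that $\chi_{123}=b/a$. Do the same for $K'$. On the edge joining $e_1$ and $e_2$, the flow is
\[
\frac1N\begin{pmatrix}1&\kappa s\\ \kappa s&s^2\end{pmatrix},\qquad N=1+2\kappa s+s^2,\qquad t=\frac{s(\kappa+s)}N,\qquad s>0 .
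\]
With $D=\kappa+2s+\kappa s^2$, direct calculation gives $dt/ds=D/N^2$ and
\[
P_3=\frac{as}{1+as},\quad Q_3=\frac{bs}{1+bs},\quad t(1-t)(1-\ell)=\frac{\kappa s}N,\quad1+\ell=\frac{D}{(1+\kappa s)(\kappa+s)} .
\]
By \eqref{eq:edge1}, the following function of $t$ is the same for both games:
\begin{equation}\label{eq:g}
g=\rho\,\omega_K(e_2-e_1,e_3-e_1)=\frac{\rho(a-b)}\kappa\cdot\frac{N\,(1+\kappa s)(\kappa+s)}{(1+as)(1+bs)\,D}.
\end{equation}
Thus $a=b$ if and only if $a'=b'$. Assume from now on that $a\ne b$.

The variable $s$ solves $(1-t)s^2+\kappa(1-2t)s-t=0$, whose discriminant is
\[
\Theta_\kappa(t)=1+(\kappa^2-1)(1-2t)^2 .
\]
We claim that $\C(t,g)=\C(t,\sqrt{\Theta_\kappa})$. For $\kappa=1$, both fields equal $\C(t)$. For $\kappa\ne1$, the right side is the quadratic extension $\C(s)$ of $\C(t)$, so we must show that $g\notin\C(t)$.

Suppose $g\in\C(t)$. The points $s=0$ and $s=-\kappa$ both give $t=0$, so $g$ has the same nonzero value at both. By \eqref{eq:g}, $-\kappa$ is then a root of $(1+as)(1+bs)$. Since $\kappa\ne1$, the polynomial $D$ has two simple roots, and neither is a root of $N(1+\kappa s)(\kappa+s)$. At most one of them is a root of $(1+as)(1+bs)$, so $g$ has a simple pole at some root of $D$. But $dt/ds$ has a simple zero there, so a rational function of $t$ can only have a pole of even order. This contradiction proves the claim.

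The fields for the two games coincide, so $\Theta_\kappa\Theta_{\kappa'}$ is a square in $\C(t)$. For $\kappa\ne1$, the polynomial $\Theta_\kappa$ has two simple roots, and either of them determines $\kappa$. Therefore $\kappa=\kappa'$. The functions $s(t)$ and $\ell(t)$ are now the same for both games, and \eqref{eq:edge1} gives
\[
\frac\rho{1+bs}-\frac\rho{1+as}=\frac{\rho'}{1+b's}-\frac{\rho'}{1+a's}\qquad\text{for all }s>0 .
\]
The functions $1/(1+cs)$ with $c>0$ are linearly independent, and $\rho,\rho'>0$. Hence $\rho=\rho'$, $a=a'$ and $b=b'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:potential}]
(a) By \eqref{eq:curl}, $\rho\,\omega_K=\rho'\omega_{K'}$ on $U$. The equality extends to $\M$ by analyticity and to $\cP(\sX)$ by continuity. Lemma~\ref{lem:triangle} gives $\beta=\beta'$ and $\chi=\chi'$. It also gives $\kappa_{xy}=\kappa'_{xy}$ for every pair contained in a triangle with $\chi\ne1$.

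Consider a remaining pair, say $\{1,2\}$. Scale the first row and column of $K$ to one. Since $\chi_{12x}=1$, we have $K(2,x)=K(x,2)$ for every $x$. As $K$ is not reversible, $K(x,y)\ne K(y,x)$ for some $x,y\notin\{1,2\}$. Then $\chi_{1xy}=\chi_{2xy}\ne1$, so $\kappa_{1x},\kappa_{1y},\kappa_{2x},\kappa_{2y}$ agree for the two games.

On the edge joining $e_1$ and $e_2$, equations \eqref{eq:sinkhorn} are solved by
\[
\alpha(z)=\gamma(z)=\frac{\sqrt N}{1+K(z,2)s},\qquad N=1+2s+K(2,2)s^2,\qquad t=\frac{s+K(2,2)s^2}N .
\]
In particular, $P_z=Q_z$ for every $z$, and \eqref{eq:edge2} gives
\[
\omega_K(e_x-e_1,e_y-e_1)=\frac{\big(K(y,x)-K(x,y)\big)N}{(1+K(x,2)s)(1+K(y,2)s)} .
\]
Since $t=s+O(s^2)$, its logarithmic derivative with respect to $t$ at $t=0$ is
\[
2-K(x,2)-K(y,2)=2-\frac1{\kappa_{12}}\Big(\frac{\kappa_{2x}}{\kappa_{1x}}+\frac{\kappa_{2y}}{\kappa_{1y}}\Big),
\]
where we used \eqref{eq:gauge}. The same calculation applies to $K'$, because $\chi'=\chi$. Hence $\kappa_{12}=\kappa'_{12}$.

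All invariants now agree, so $K\simeq K'$. At each $\mu\in U$, the two games have the same policy, incentive and discount factor. Therefore $r'$ is a shaping of $r$ there.

(b) By \eqref{eq:gauge}, a reversible $K$ can be scaled to a symmetric matrix. For a symmetric matrix, \eqref{eq:transpose} and uniqueness give $\xi=\lambda+\log\mu$ modulo constants. Thus $2\,\xi\cdot d\mu=(\lambda+\xi+\log\mu)\cdot d\mu$ is exact. It follows that $\xi\cdot d\mu$ and $\lambda\cdot d\mu$ are exact for every reversible matrix. Therefore
\[
F'=F+(\lambda'+\xi'/\beta')-(\lambda+\xi/\beta)
\]
is a potential interaction, and it gives the same incentive map.
\end{proof}

\begin{remark}
In case (a), the relation $K\simeq K'$ shows that the shaping has the form $\beta h(y)-h(x)+c(\mu)$, with $h$ independent of $\mu$. Such a change preserves the optimal policy against every time-dependent population flow. The stationary snapshots therefore also determine the non-stationary equilibria that remain in a compact subset of $U$. In case (b), Theorem~\ref{thm:general} still gives identification if $\beta$ is known and the interaction is known to be polynomial.
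\end{remark}

\section{Examples}

\subsection{A Circulating Population With Three States}

Place three states on a circle and let $Cg(x)=g(x+1)$. Consider three populations. In the first, an agent stays or moves clockwise with equal probability, so $P=(I+C)/2$. The second does the same counterclockwise. In the third, an agent picks the next state uniformly. All three have the uniform stationary distribution.

With $B=(C-C^{-1})/3$, the operators $Z$ are $I+B$, $I-B$ and $I$. In each case $S=I$, so at $\beta=1$ the three linear responses coincide. For $\beta<1$, equation \eqref{eq:key} gives $J=(I+\rho Z)^{-1}$. At $\beta=0.8$, the derivatives of $\log m$ with respect to a subsidy at state $1$ are
\[
\tfrac1{19}(10,-4,-6),\qquad\tfrac1{19}(10,-6,-4),\qquad\tfrac1{15}(8,-4,-4).
\]
In each circulating population, the state just upstream of the subsidy loses the most mass. The direction of travel is thus visible without following any agent.

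\subsection{A Malware Spread Model With Ten States}

In the ten-state example of \citet{AKS24}, the states are $0,0.1,\dots,0.9$. Repair ($a=1$) leads to $0$, and doing nothing ($a=0$) leads to a uniformly chosen state at least as large as the current one. This kernel is rational and satisfies Assumption~\ref{ass:main}.

Let $w(0.8)=2$, $w(0.9)=-1$, and $w=0$ elsewhere. The maximizing policy repairs only at $0.9$ and is irreducible. The gaps are $\frac1{10},\frac19,\dots,\frac12,1$, so the kernel is separating. By Theorem~\ref{thm:general}, for every known $\beta\in(0,1)$, any open set of snapshots determines the repair policy and the polynomial reward up to shaping. No repair needs to be observed.

For the cost $\theta_1x+\theta_2x\mu_{\rm av}+\theta_3a$, where $\mu_{\rm av}$ is the mean state, the parameters themselves are determined. Indeed, suppose $ux+va=\beta ph(x,a)-h(x)$. The equations with $a=1$ give $h(x)=h(0)-ux$. Those with $a=0$ then give $u=0$ and $h(0)=0$, and hence $v=0$. Applying this to the difference of two costs at two values of $\mu_{\rm av}$ proves the claim.

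\section{Conclusion}

In discounted entropy-regularized MFGs, the response of the stationary distribution to state incentives can carry the same identifying information as the agents' trajectories. For deterministic dynamics and group incentives, a Lyapunov equation extracts this information at a nearly optimal cost in accuracy and horizon. For stochastic dynamics with polynomial interactions, and for potential interactions on the complete graph, we proved uniqueness under the conditions of Theorems~\ref{thm:general} and~\ref{thm:potential}.

These two theorems rely on analytic continuation and provide neither an algorithm nor a stability estimate. Finding quantitative versions is a natural next step. We also do not know whether the finite exceptional set in Theorem~\ref{thm:general} is ever nonempty. Population-dependent stochastic kernels and unregularized experts remain open.

\end{document}
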